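# Conservatism and Drug Intensification in Ambiguous POMDPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

Boloori, Saghafian, Chakkera, and Cook (2018) give conditions under which a more conservative physician, solving an ambiguous partially observable Markov decision process (APOMDP), prescribes a weakly more intensive regimen. Reversing one condition reverses the conclusion. We prove both parts of their theorem in a few lines, without induction and without any structural property of the value function. The proof uses only their two assumptions on the worst and the best models, and needs neither monotone rewards nor totally positive kernels. It also gives a stronger conclusion: under those two assumptions, the optimal actions at every conservatism level are exactly the myopic ones. Two supplementary results, each with an added hypothesis and for comparable actions only, treat a single pair of conservatism levels and the dependence of the policy on the belief.

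*Key words:* ambiguous POMDP; conservatism level; likelihood ratio order; myopic policy

## 1. Introduction

After a kidney transplant, tacrolimus protects the organ but can cause diabetes, which may then require insulin. Boloori et al. (2018), hereafter BSCC, model the joint choice of these drugs as an APOMDP. The physician does not know which model in a finite "cloud" is correct, and puts weight $\lambda$ on the worst and $1-\lambda$ on the best. The main structural result of BSCC, their Theorem 1, relates this conservatism level to the intensity of the optimal regimen. It has two kinds of hypotheses.

**Hypotheses on the Primitives.** Rewards are monotone, and the transition and observation kernels are totally positive of order two ($TP_2$). These are the inputs to the standard method for such theorems, due to Lovejoy (1987). One shows that Bayesian updating preserves the likelihood ratio order, proves by backward induction that the value function is monotone, and then compares actions.

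**Hypotheses on the Extreme Models.** The worst continuation value does not depend on the action. Under the best model, and for all levels $\lambda\le\hat\lambda$, the observation probabilities and posteriors are ordered by intensity in one direction at $\lambda$ and in the opposite direction at $\hat\lambda$.

We show that the second kind suffices. Every level can serve both as $\lambda$ and as $\hat\lambda$, so at every level both orderings hold. Since the orders are antisymmetric, all actions produce the same distribution of posteriors under their best models. The continuation value therefore cancels from the comparison of actions, whatever its shape. This replaces all three steps of the standard method and proves the theorem in full. It also shows that the theorem's weak inequalities are always equalities.

One may then ask what happens if the ordering is assumed for only one pair of levels. The theorem becomes false. We recover its conclusion for comparable actions, provided that organ rejection is never worth more than continuing. We also give a short proof of BSCC's Theorem 2, on monotonicity in the belief, for comparable actions and rewards with increasing differences. Examples show that none of these qualifications can simply be dropped. The proof of the main theorem uses neither supplement.

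We discuss earlier work in §2 and describe the model in §3. The results are in §4, the examples in §5, and closing remarks in §6. Appendix A contains the proofs.

## 2. Related Studies

Three lines of work bear on this paper.

**Studies on Ambiguous POMDPs.** Saghafian (2018) introduced APOMDPs and studied the convexity and monotonicity of their value functions. Our model, Conditions 1–4, and the theorem we reprove are from BSCC. We follow their manuscript of January 31, 2018, and make no claim about the statements in the later journal version (Boloori et al. 2020). We have not seen the online appendix containing their proofs. Our comparison is therefore with the standard method described in §1, and we know of no earlier proof that avoids it.

**Studies on Monotone POMDPs.** Lovejoy (1987, Proposition 1) proved that monotone rewards and $TP_2$ kernels give a monotone value function. Krishnamurthy and Pareek (2015, proof of Theorem 1) give a compact account of how this fact is combined with ordered posteriors to compare actions. Our supplementary Lemma 1 is Lovejoy's argument written with a coupling, and we claim no novelty for it. The comparison of maximizers in both supplements is the usual one for increasing differences (Topkis 1978).

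**Studies on Restrictive Sufficient Conditions.** Krishnamurthy and Pareek (2015) and Krishnamurthy (2018) observe that some of Lovejoy's conditions for comparing actions hold only in trivial cases. This is the closest precedent for our idea. Their observation concerns orderings of the kernels of a single POMDP, whereas ours concerns the quantifier over conservatism levels.

## 3. The Ambiguous POMDP Approach

### 3.1. The Problem Setting

The periods are $1,\dots,N$. The states, in increasing order, are $\Delta$ (death), $\nabla$ (rejection), and the *hidden* states $s_1,\dots,s_9$. The observations are $\Delta,\nabla,o_1,\dots,o_9$, in that order. The states $\Delta$ and $\nabla$ are absorbing, and each is observed exactly when it occurs.

Actions $a_1,a_2,a_3$ prescribe high, medium, and low doses of tacrolimus with insulin. Actions $a_4,a_5,a_6$ prescribe the same doses without insulin. We write $a\preceq\hat a$ if $a$ is at least as intensive as $\hat a$ in both drugs. This is a partial order, and $a_1\preceq a$ for every $a$.

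### 3.2. The Elements of the APOMDP Approach

**Beliefs:** $\Pi_{PO}$ is the set of distributions supported on the hidden states. We write $e_\Delta,e_\nabla,e_1,\dots,e_9$ for the point masses, and $\Pi=\Pi_{PO}\cup\{e_\Delta,e_\nabla\}$. A prime denotes transposition.

**Cloud of models:** Each $m$ in a finite set $\mathcal M$ specifies stochastic matrices $P_m^a=[p_m^a(j|i)]$ and $Q_m^a=[q_m^a(o|j)]$. Set
$$K_m^a(o|i)=\sum_j p_m^a(j|i)\,q_m^a(o|j),\qquad \Pr\{o|b,a,m\}=\sum_i b_iK_m^a(o|i).$$
When this probability is positive, the posterior $B(b,a,o,m)\in\Pi$ has $j$th entry proportional to $(b'P_m^a)_j\,q_m^a(o|j)$.

**Rewards:** The immediate reward vectors $r_n(a)$ and lump-sum vectors $R_n$ are nonnegative and vanish at $\Delta$. They are no larger at $\nabla$ than at any hidden state. The discount factor is $\beta\in[0,1]$.

**Optimality equation:** Let $\lambda\in[0,1]$. At the boundary, $V_n(e_\Delta,\lambda)=0$, $V_n(e_\nabla,\lambda)=R_n(\nabla)$, and $V_N(b,\lambda)=b'R_N$. For $b\in\Pi_{PO}$ and $n<N$, we have $V_n(b,\lambda)=\max_aU_n(b,a,\lambda)$, where
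$$U_n(b,a,\lambda)=b'r_n(a)+\lambda\min_mH_n(b,a,m,\lambda)+(1-\lambda)\max_mH_n(b,a,m,\lambda),\tag{1}$$
$$H_n(b,a,m,\lambda)=\beta\sum_o\Pr\{o|b,a,m\}\,V_{n+1}\big(B(b,a,o,m),\lambda\big).\tag{2}$$
Observations of probability zero are omitted from (2).

**Extreme models and optimal actions:** We fix any minimizer $\underline m_n(b,a,\lambda)$ and any maximizer $\overline m_n(b,a,\lambda)$ of (2) over $m$, called the worst and the best model. The optimal action $a_n^*(b,\lambda)$ maximizes (1), with ties broken by an arbitrary fixed priority list.

## 4. Structural Results

**Effect of the Conservatism Level on Drug Intensification.** We first recall the order on beliefs and the conditions of BSCC.

**Definition 1 (Likelihood Ratio Order).** For probability vectors $x$ and $y$, write $x\preceq_{TP_2}y$ if $x_iy_j\ge x_jy_i$ whenever $i<j$.

**Condition 1 (Monotone Rewards).** All vectors $r_t(a)$ and $R_t$ are nondecreasing in the state.

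**Condition 2 ($TP_2$ Kernels).** Every $2\times2$ minor of every $P_m^a$ and $Q_m^a$ is nonnegative.

Fix $n<N$ and $b\in\Pi_{PO}$. Write $K_\lambda^a(o|i)$ and $B_\lambda^a(o)$ for $K_m^a(o|i)$ and $B(b,a,o,m)$ at the best model $m=\overline m_n(b,a,\lambda)$.

**Condition 3 (Ordered Best Models).** For all $a\preceq\hat a$, all $\lambda\le\hat\lambda$ in $[0,1]$, and all $i$ and $o$:

(i) $K_\lambda^a(o|i)\le K_\lambda^{\hat a}(o|i)$ and $K_{\hat\lambda}^{\hat a}(o|i)\le K_{\hat\lambda}^{a}(o|i)$;

(ii) $B_\lambda^a(o)\preceq_{TP_2}B_\lambda^{\hat a}(o)$ and $B_{\hat\lambda}^{\hat a}(o)\preceq_{TP_2}B_{\hat\lambda}^{a}(o)$, each whenever its two sides are defined.

The *reverse* of Condition 3 reverses the four comparisons in (i) and (ii).¹ The theorem of BSCC also assumes that
$$\min_mH_n(b,a,m,\lambda)=\min_mH_n(b,\hat a,m,\lambda)\qquad\text{for all }a\preceq\hat a,\ \lambda\in[0,1].\tag{3}$$
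They require (3) at every belief. We need it only at $b$.

**Theorem 1 (Effect of $\lambda$ on Drug Intensification).** *Suppose that (3) holds, together with Condition 3 or its reverse. Then*
$$\arg\max_aU_n(b,a,\lambda)=\arg\max_a\,b'r_n(a)\qquad\text{for every }\lambda\in[0,1].$$
*In particular, for $\lambda\le\hat\lambda$, (i) Condition 3 gives $a_n^*(b,\hat\lambda)\preceq a_n^*(b,\lambda)$, and (ii) its reverse gives $a_n^*(b,\lambda)\preceq a_n^*(b,\hat\lambda)$. Both hold with equality.*

Parts (i) and (ii) are Theorem 1 of BSCC, who assume Conditions 1 and 2 in addition. The proof applies to any finite state, observation, and action sets, as long as one action is the most intensive. It does not depend on Condition 3 allowing $\lambda=\hat\lambda$: the theorem remains true if the condition is imposed only for $\lambda<\hat\lambda$ (Remark 1 in Appendix A).

¹ The displayed formulas for Condition 3 are corrupted in our copy of BSCC. We state the four comparisons as they are spelled out in the paragraph following that display. The display itself shows only one posterior comparison, $B_{\hat\lambda}^{\hat a}(o)\preceq_{TP_2}B_\lambda^a(o)$. With that comparison in place of (ii), the theorem would be false (Example 4).

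**A Single Pair of Conservatism Levels.** For conservatism to have a strict effect, the hypotheses must be weakened. A natural choice is to impose Condition 3 for just one pair of levels. Conditions 1 and 2 then become useful, but they do not compare the lump sum at rejection with the value of continuing. We therefore add
$$R_t(\nabla)\le V_t(x,\lambda)\qquad\text{for all }x\in\Pi_{PO},\ n<t<N.\tag{4}$$

**Lemma 1 (Monotone Value Function).** *Under Conditions 1 and 2 and (4), $V_t(\cdot,\lambda)$ is nondecreasing on $\Pi$ with respect to $\preceq_{TP_2}$ for $n<t\le N$.*

**Proposition 1 (Two Conservatism Levels).** *Fix $\lambda<\hat\lambda$. Suppose that Conditions 1 and 2 hold, that (3) and (4) hold at both levels, and that $a_n^*(b,\lambda)$ and $a_n^*(b,\hat\lambda)$ are comparable. If Condition 3 holds for this pair of levels, then $a_n^*(b,\hat\lambda)\preceq a_n^*(b,\lambda)$. If its reverse holds for this pair, then $a_n^*(b,\lambda)\preceq a_n^*(b,\hat\lambda)$.*

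Thus, under the first alternative, the more conservative physician never chooses a strictly less intensive regimen. Example 1 shows that a strictly more intensive one can be chosen.

**Monotonicity of the Optimal Medication Policy.** We now fix $\lambda$ and vary the belief. Let $Q_m^{a,o}$ be the diagonal matrix with entries $q_m^a(o|j)$.

**Condition 4 (Increasing Continuation Differences).** There is a finite set $\Psi$ such that $V_{n+1}(\pi,\lambda)=\max_{\psi\in\Psi}\pi'\psi$ on $\Pi$. Put $\phi_m(b,a)=\sum_oP_m^aQ_m^{a,o}\psi_o$, where $\psi_o\in\Psi$ maximizes $b'P_m^aQ_m^{a,o}\psi$. Let $\underline\phi(b,a)$ and $\overline\phi(b,a)$ be its values at the worst and best models. For all $b\in\Pi_{PO}$ and $a\preceq\hat a$, both $\underline\phi(b,\hat a)-\underline\phi(b,a)$ and $\overline\phi(b,\hat a)-\overline\phi(b,a)$ are nondecreasing on the hidden states.

**Proposition 2 (Monotone Policy).** *Suppose that Condition 4 holds and that $r_n(\hat a)-r_n(a)$ is nondecreasing on the hidden states whenever $a\preceq\hat a$. If $b\preceq_{TP_2}\hat b$ in $\Pi_{PO}$, and $a_n^*(b,\lambda)$ and $a_n^*(\hat b,\lambda)$ are comparable, then $a_n^*(b,\lambda)\preceq a_n^*(\hat b,\lambda)$.*

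This is narrower than Theorem 2 of BSCC, which states neither the reward hypothesis nor comparability. Example 3 shows that the statement fails if either is removed. The reward hypothesis is automatic when rewards do not depend on the action.

## 5. Numerical Examples

In all examples, $n=1$, $\beta=1$, and every hidden state emits $o_1$. Unspecified rewards are zero, and $x_i$ is the mass that $x$ puts on $s_i$. Let $k(a)=1$ for $a\in\{a_4,a_5,a_6\}$ and $k(a)=0$ otherwise. Where $\rho(a)$ appears, it is the first-period reward at every hidden state.

Condition 1 will be evident. In Examples 1, 2, and 4, any two rows of a kernel are equal, or the support of the earlier row lies weakly to the left of that of the later row. This gives Condition 2.

**Example 1 (Strict and Incomparable Changes).** Let $N=3$, $b=e_1$, $R_3(s_i)=i-1$, and $r_2(s_9,a)=1$. From a hidden state $s_i$:

- model 0 moves to $s_1$;
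- model 1 moves to $s_{\min\{i+1+k(a),\,9\}}$;
- model 2 moves to $s_1$ with probability $7/8$ and to $s_9$ otherwise.

Then $V_2(x,\lambda)=x_9+(1-\lambda)\sum_ix_i\min\{i+1,8\}$. This is smallest at $x=e_1$, so model 0 is always a worst model and (3) holds. Inequality (4) holds because $R_2(\nabla)=0$. At $b$, the three values of $H_1$ are
$$2(1-\lambda),\qquad(3+k(a))(1-\lambda),\qquad\tfrac18+\tfrac{11}4(1-\lambda).$$
The best model is model 1 at $\lambda=0$ and model 2 at $\lambda=1$, so Condition 3 holds for the pair $(0,1)$. The utilities at these levels are $\rho(a)+3+k(a)$ and $\rho(a)$.

If $\rho(a_1)=1$ and $\rho(a_4)=\frac12$, the optimal action moves from $a_4$ to the strictly more intensive $a_1$. If instead $\rho(a_3)=1$ and $\rho(a_4)=\frac12$, it moves from $a_4$ to the incomparable $a_3$.

**Example 2 (The Role of (4)).** Let $N=4$, $r_2(s_9,a)=\frac14$, and $R_3=1$ at every state except $\Delta$.

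- Model 0 sends $s_1$ to $\nabla$, sends $s_2$ to $\nabla$ or $s_3$ with equal probability, and sends the other hidden states to $s_3$.
- Model 1 sends every hidden state to $s_{1+k(a)}$.
- Model 2 sends every hidden state to $s_9$.

Then $V_2(x,\lambda)=x_9/4+(1-\lambda)(x_1+x_2/2)$. At any $b\in\Pi_{PO}$, the three values of $H_1$ are $0$, $(1-\lambda)(1-k(a)/2)$, and $\frac14$. As before, (3) holds, and Condition 3 holds for the pair $(0,1)$. With $\rho(a_1)=\frac34$ and $\rho(a_4)=1$, the optimal action is $a_1$ at $\lambda=0$ and the strictly less intensive $a_4$ at $\lambda=1$.

**Example 3 (The Qualifications in Proposition 2).** Let $N=2$ and $R_2=0$. For any cloud, Condition 4 holds with $\Psi=\{0\}$. Consider two choices of $r_1(s,a)$ on the hidden states:
$$\mathbf 1\{s=s_9,\ a=a_1\}+\tfrac12\mathbf 1\{a=a_6\},$$
$$k(a)\mathbf 1\{s=s_9\}+\tfrac12\mathbf 1\{a=a_3\}+\tfrac14\mathbf 1\{a=a_4\}.$$
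As the belief rises from $e_1$ to $e_9$, the first choice moves the optimal action from $a_6$ to $a_1$, which is the wrong direction. The second satisfies the reward hypothesis, but moves it from $a_3$ to the incomparable $a_4$.

**Example 4 (The Single Comparison in Footnote 1).** Let $N=2$, $R_2(s_9)=1$, and $\rho(a_6)=\frac12$. Take two models that send every hidden state to $s_1$, except that the second sends them to $s_9$ under $a_1$. Then (3), Condition 3(i), and the single comparison hold for all levels. Yet the optimal action is $a_1$ at $\lambda=0$ and $a_6$ at $\lambda=1$.

## 6. Conclusion

The drug intensification theorem of BSCC follows from the antisymmetry of the two orders in its hypotheses. Those hypotheses make the continuation value independent of the action, so no analysis of the value function is needed.

Our results concern the mathematical model only, and we have not reassessed the clinical computations of BSCC. They do imply that a strict change of regimen with $\lambda$ can occur only where the hypotheses of Theorem 1 fail. Proposition 1 allows such changes, but its assumptions still involve the solution of the dynamic program. Useful sufficient conditions on the kernels and rewards alone would be a natural next step.

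## References

Boloori A, Saghafian S, Chakkera HA, Cook CB (2018) Data-driven management of post-transplant medications: An APOMDP approach. Manuscript, version of January 31, 2018.

Boloori A, Saghafian S, Chakkera HA, Cook CB (2020) Data-driven management of post-transplant medications: An ambiguous partially observable Markov decision process approach. *Manufacturing & Service Operations Management* 22(5):1066–1087.

Karlin S (1968) *Total Positivity*, Vol. I (Stanford University Press).

Krishnamurthy V (2018) New sufficient conditions for lower bounding the optimal policy of a POMDP using Lehmann precision. arXiv:1806.08733.

Krishnamurthy V, Pareek U (2015) Myopic bounds for optimal policy of POMDPs: An extension of Lovejoy's structural results. *Operations Research* 63(2):428–434. arXiv:1404.3328.

Lovejoy WS (1987) Some monotonicity results for partially observed Markov decision processes. *Operations Research* 35(5):736–743.

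Saghafian S (2018) Ambiguous partially observable Markov decision processes: Structural results and applications. *Journal of Economic Theory* 178:1–35.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

## Appendix A. Proofs

### A.1. The Main Theorem

**Proof of Theorem 1.** Fix $\lambda$ and an action $a$. Apply Condition 3, or its reverse, to the actions $a_1\preceq a$ with $\hat\lambda=\lambda$.

Part (i) gives $K_\lambda^a=K_\lambda^{a_1}$. Each observation therefore has the same probability under the two actions, each evaluated in its best model.

For an observation $o$ of positive probability, part (ii) orders $x=B_\lambda^a(o)$ and $y=B_\lambda^{a_1}(o)$ in both directions. Thus $x_iy_j=x_jy_i$ for all $i,j$, and summing over $j$ gives $x=y$.

The two best-model sums in (2) hence agree term by term. The two worst-model values agree by (3). Subtracting in (1) leaves
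$$U_n(b,a,\lambda)-U_n(b,a_1,\lambda)=b'r_n(a)-b'r_n(a_1).\tag{5}$$
So $U_n(b,\cdot,\lambda)$ and $b'r_n(\cdot)$ have the same maximizers, and $a_n^*(b,\lambda)$ does not depend on $\lambda$. ∎

**Remark 1.** Suppose that Condition 3, or its reverse, is assumed only for distinct levels. For $0<\lambda<1$, the pairs $(0,\lambda)$ and $(\lambda,1)$ supply both directions at $\lambda$, so (5) holds as before. For fixed $b$ and $a$, the function $U_n(b,a,\cdot)$ is built from constants and $\lambda$ by finitely many sums, products, minima, and maxima. It is therefore continuous, and (5) extends to $\lambda=0$ and $\lambda=1$.

### A.2. The Supplementary Results

**Proof of Lemma 1.** We use two classical facts about vectors $x\preceq_{TP_2}y$ (see Karlin 1968). First,
$$\sum_{i\le k}x_i-\sum_{i\le k}y_i=\sum_{i\le k<j}(x_iy_j-x_jy_i)\ge0.$$
Applying the two quantile functions to one uniform variable thus gives random variables $X\le Y$ with laws $x$ and $y$. Second, $T'x\preceq_{TP_2}T'y$ for every stochastic $TP_2$ matrix $T$, because for $k<l$,
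$$(T'x)_k(T'y)_l-(T'x)_l(T'y)_k=\sum_{i<j}(x_iy_j-x_jy_i)(T_{ik}T_{jl}-T_{il}T_{jk})\ge0.$$

The case $t=N$ follows from the first fact and Condition 1. Let $n<t<N$, assume the claim for $t+1$, and take $x\preceq_{TP_2}y$ in $\Pi$. If $x=e_\Delta$, the claim follows from nonnegativity. If $x=e_\nabla$, then $y\ne e_\Delta$ and it follows from (4). Otherwise $x\in\Pi_{PO}$, and the first fact gives $y\in\Pi_{PO}$.

Fix $a$ and $m$, and put $u=(P_m^a)'x$, $v=(P_m^a)'y$, and $q=q_m^a$. By the second fact, $u\preceq_{TP_2}v$, and the two observation laws are ordered likewise. Couple the observations so that $O\le\hat O$. For $i<j$, the ordering of $u,v$ and Condition 2 give
$$u_i\,q(O|i)\;v_j\,q(\hat O|j)\ \ge\ u_j\,q(O|j)\;v_i\,q(\hat O|i).$$
Hence $B(x,a,O,m)\preceq_{TP_2}B(y,a,\hat O,m)$ almost surely. Applying the induction hypothesis and taking expectations yields $H_t(x,a,m,\lambda)\le H_t(y,a,m,\lambda)$. Also $x'r_t(a)\le y'r_t(a)$ by Condition 1. Minima, maxima, and nonnegative combinations preserve these inequalities, so $V_t(x,\lambda)\le V_t(y,\lambda)$. ∎

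**Proof of Proposition 1.** Assume Condition 3 for the pair, and put $a=a_n^*(b,\lambda)$ and $\hat a=a_n^*(b,\hat\lambda)$. By comparability, it suffices to show that $a\preceq\hat a$ forces $a=\hat a$.

Each inequality in Condition 3(i) compares two probability vectors entrywise, so it is an equality. By Condition 3(ii) and Lemma 1, replacing $a$ with $\hat a$ then weakly raises the best-model value at $\lambda$ and weakly lowers it at $\hat\lambda$. Together with (3) and optimality, this gives
$$0\ \ge\ U_n(b,\hat a,\lambda)-U_n(b,a,\lambda)\ \ge\ b'\big(r_n(\hat a)-r_n(a)\big)\ \ge\ U_n(b,\hat a,\hat\lambda)-U_n(b,a,\hat\lambda)\ \ge\ 0.$$
Both actions are therefore optimal at both levels, and the fixed priority list forces $a=\hat a$. The argument did not use $\lambda<\hat\lambda$, so exchanging the levels proves the reverse case. ∎

**Proof of Proposition 2.** Fix $a\preceq\hat a$. For $\theta\in[0,1]$, let $b_\theta=(1-\theta)b+\theta\hat b$ and
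$$D(\theta)=U_n(b_\theta,\hat a,\lambda)-U_n(b_\theta,a,\lambda).$$
For every action $c$, Condition 4 gives
$$H_n(x,c,m,\lambda)=\beta\sum_o\max_{\psi\in\Psi}x'P_m^cQ_m^{c,o}\psi=\beta\,x'\phi_m(x,c).$$
The middle expression shows that $D$ is continuous. The last one, with (1) and the hypotheses, shows that $D(\theta)=b_\theta'w_\theta$, where $w_\theta$ belongs to a finite set of vectors that are nondecreasing on the hidden states.

For each such vector $w$, the affine function $\theta\mapsto b_\theta'w$ is nondecreasing, by the first fact in the proof of Lemma 1. Distinct functions in this finite family meet at finitely many points. Between consecutive such points, continuity forces $D$ to coincide with a single one of them. Hence $D(0)\le D(1)$.

Now suppose that $a=a_n^*(\hat b,\lambda)\preceq\hat a=a_n^*(b,\lambda)$. Optimality gives $0\le D(0)\le D(1)\le0$. Both actions are then optimal at both beliefs, so $a=\hat a$. By comparability, this proves the claim. ∎
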